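# Buffered Probability of Exceedance for Random Vectors: Minimal Quasi-Convex Bounds and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a non-atomic probability space, the *buffered probability of exceedance* (bPOE) is the only minimal closed law-invariant quasi-convex upper bound for the probability of exceedance of an integrable loss. This paper extends that theorem to $d$ integrable losses and to a system that fails when all losses in one of its cut sets exceed their thresholds. Minimal law-invariant quasi-convex upper bounds for the failure probability correspond one-to-one to the minimal members of an explicitly defined family of finite-dimensional compact sets. Uniqueness holds only when failure depends on a single loss. For series systems, uniqueness has a sharp quantitative replacement. One explicit bound is at most $H_d=1+1/2+\dots+1/d$ times every law-invariant quasi-convex upper bound that is symmetric in the losses, and $H_d$ cannot be reduced. Without symmetry, the best factor is $d$. For a series system with $N$ scenarios, the factor $52H_d$ against symmetric bounds is achieved with $O(d^2N)$ linear constraints. The corresponding factor for Bonferroni and aggregated Conditional Value-at-Risk approximations, and for their combinations, is at least $d$.

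**Keywords:** buffered probability of exceedance, random vector, quasi-convexity, superquantile, system reliability, joint chance constraint

---

## 1. Introduction

The safety of a system is rarely described by one number. A power grid has many lines that may be overloaded, a structure has several modes of collapse, and a fund must meet its obligations at many dates. A designer wants to limit the probability that the system fails. Since this probability is difficult to optimize, it is usually replaced by an upper bound with convex level sets. Any unnecessary conservatism in that bound excludes safe designs. It is therefore important to know which bounds cannot be improved, and how much is lost by committing to one of them.

For one loss $Y$ and a threshold $x$, the answer is known. Mafusalov and Uryasev [12] studied the *buffered probability of exceedance* (bPOE), $\bar p_x(Y)$, which extends the buffered failure probability of [14]. They proved that, on a non-atomic probability space, bPOE is the smallest Schur-convex upper bound for the *probability of exceedance* (POE), $P(Y>x)$. As a consequence, it is the unique minimal closed law-invariant quasi-convex upper bound, see [12, Proposition 3.9 and Corollary 3.11]. The analogous property of Conditional Value-at-Risk (CVaR), also called superquantile, is in [7] and [9, Theorem 4.67]. Paper [12] ends by asking for a counterpart of bPOE for random vectors.

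Let $X=(X_1,\dots,X_d)$ be a vector of integrable losses. After subtracting the thresholds, we may assume that they are all zero. Let $S_1,\dots,S_n$ be nonempty subsets of $\{1,\dots,d\}$, none contained in another, called *cut sets*. The POE of the system is

$$p(X)=P\big(\text{there is }k\text{ such that }X_i>0\text{ for all }i\in S_k\big).\tag{1}$$

The *series system* has $n=d$ and $S_i=\{i\}$. For this system, $p(X)\le\varepsilon$ is the usual joint chance constraint. Throughout, a *bound* means a law-invariant quasi-convex upper bound for $p$.

The closest earlier work is by Grechuk, Zabarankin, Mafusalov and Uryasev [10]. It finds the minimal Schur-convex upper bound and the maximal Schur-concave lower bound for a multivariate distribution function, and so extends the Schur-convex part of the theorem of [12]. Schur-convexity does not give convex level sets. The present paper treats the quasi-convex part, which is the one needed for convex optimization.

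Several particular approximations are in use. Paper [13] combines CVaR constraints through the Bonferroni inequality. Papers [5, 17] apply one CVaR constraint to a scaled maximum of the losses. Paper [2] optimizes the buffered failure probability of systems described by cut sets, which is in general a non-convex problem. Paper [6] uses separation to describe convex inner approximations of a sample-based reformulation of Wasserstein chance constraints, and shows that the CVaR and Bonferroni approximations are incomparable there. The families in [6, 4] have parameters attached to individual scenarios. Their members are generally not law-invariant, and such approximations are outside the comparisons made here.

This paper proves three results, all on a non-atomic probability space.

1. **Classification for every system (1).** Every bound lies above a minimal bound, and minimal bounds are in bijection with inclusion-minimal *saturated* subsets of a product of two simplices, see proposition 3.3. Closedness of the bounds is not assumed. Each continuous *weight rule* that is positive on the active cut sets gives a different minimal bound. These bounds approximate all minimal bounds on bounded losses, see propositions 3.4 and 3.6.

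2. **Sharp factors for series systems.** An explicit bound is at most $H_d=\sum_{r=1}^d1/r$ times every bound that is symmetric in the $d$ losses. No bound achieves a smaller factor, see proposition 3.8. Against all bounds, the best factor is $d$, see proposition 3.7. For $d=1$, both statements give [12, Corollary 3.11].

3. **A formulation of polynomial size for series systems.** For $N$ scenarios, $O(d^2N)$ linear constraints achieve the factor $52H_d$ against symmetric bounds, see proposition 4.2 and corollary 4.3. Combinations of Bonferroni and aggregated CVaR constraints cannot certify a factor below $d$, see proposition 4.4.

Some ingredients come from elsewhere. The joint superquantile of section 2 is a finitely supported version of the maximal correlation risk measures of [15, 8]. Averaging independent copies is a standard device for law-invariant convex functionals. The order in definition 5 is modeled on Blackwell's comparison by stochastic matrices [1]. The harmonic summation in proposition 3.8 is the one behind Hommel's correction of the Simes test [11]. That proposition also parallels [16, Theorem 3.1], which identifies the Simes function as the minimum of all symmetric p-merging functions. The proof of proposition 4.1 is a randomized rounding in the spirit of contention resolution [3].

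Section 2 defines multidimensional bPOE and gives calculation formulas. Section 3.1 classifies minimal bounds, section 3.2 studies an explicit family of them, and section 3.3 finds the sharp factors. Section 4 derives the linear formulation and compares it with the classical approximations. Auxiliary facts are proved in the appendices.

## 2. Calculation Formulas for Multidimensional bPOE

This section defines a superquantile for several disjoint tails and inverts it to obtain multidimensional bPOE. Proposition 2.1 shows that the result is a bound. Propositions 2.2 and 2.3 express two special constructions through scalar quantities.

The probability space $(\Omega,\mathcal F,P)$ is non-atomic, and $\mathcal L=\mathcal L^1(\Omega;\mathbb R^d)$. A *density* is a bounded random variable $Z\ge0$ with $EZ=1$. The sum of the entries of a nonnegative vector $m$ is denoted by $|m|$, and $\mathbf 1$ is the vector of ones. A supremum of an empty set of probabilities is $0$.

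We recall the scalar formulas, see [9, 12]. For an integrable $Y$ and $t\in(0,1)$, the superquantile is

$$\bar q_{1-t}(Y)=\max\{E[ZY]:0\le Z\le1/t,\ EZ=1\}=\min_c\big\{c+t^{-1}E[Y-c]^+\big\},\tag{2}$$

with $\bar q_0(Y)=EY$ and $\bar q_1(Y)=\operatorname{ess\,sup}Y$. The bPOE at threshold zero is

$$\bar p_0(Y)=\sup\{t\in(0,1]:\bar q_{1-t}(Y)>0\}=\sup\{EW:0\le W\le1,\ E[WY]>0\}.\tag{3}$$

For an event $A$ and $L>0$, let $\xi_{A,L}$ equal $1$ on $A$ and $-L$ elsewhere. By (3),

$$\bar p_0(\xi_{A,L})=\min\{1,(1+1/L)P(A)\}.\tag{4}$$

**Definition 1.** *A bound is a law-invariant quasi-convex function $g:\mathcal L\to[0,1]$ such that $g\ge p$. It is minimal if no other bound $h$ satisfies $h\le g$.*

Let $M=\{m\in\mathbb R^n_+:|m|\le1\}$. The entry $m_k$ is a probability assigned to the cut set $S_k$. Let $\Delta$ be the simplex of weights $\beta=(\beta^1,\dots,\beta^n)$, where $\beta^k\in\mathbb R^d_+$ vanishes outside $S_k$ and $\sum_k|\beta^k|=1$. Define

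$$\Delta(m)=\{\beta\in\Delta:\beta^k=0\text{ whenever }m_k=0\}.$$

**Definition 2.** *For $m\in M$, let $\mathcal Z(m)$ be the set of tuples of densities $(Z_1,\dots,Z_n)$ with $\sum_km_kZ_k\le1$. For $\beta\in\Delta$ and $X\in\mathcal L$, the joint superquantile is*

$$Q(m,\beta;X)=\sup_{Z\in\mathcal Z(m)}\sum_{k=1}^nE[Z_k\,\beta^k\cdot X]\in(-\infty,+\infty].$$

A typical element of $\mathcal Z(m)$ is $Z_k=I_{A_k}/m_k$, for disjoint events with $P(A_k)=m_k>0$. The sum is then a weighted average of conditional expectations. For indices with $m_k=0$, we take $Z_k=1$ unless stated otherwise.

As a supremum of continuous monotone linear functionals, $Q$ is closed, convex and monotone in $X$. It is law-invariant, because $Z$ can be replaced by $E[Z|X]$. It is also convex in $\beta$ and non-increasing in $m$, and $Q(m,\beta;X+c\mathbf 1)=Q(m,\beta;X)+c$.

**Definition 3.** *For $\Gamma\subseteq M\times\Delta$, let $\Gamma(m)=\{\beta:(m,\beta)\in\Gamma\}$ and*

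$$g_\Gamma(X)=\sup\{|m|:(m,\beta)\in\Gamma,\ Q(m,\beta;X)>0\}.$$

*A weight rule is a map $w$ on $M\setminus\{0\}$ with $w(m)\in\Delta(m)$. The multidimensional bPOE $g_w$ is the function $g_\Gamma$ for the graph $\Gamma$ of $w$.*

For $d=1$ there is only one weight rule, and $g_w=\bar p_0$ by (2) and (3).

**Proposition 2.1.** *Every $g_\Gamma$ is closed, quasi-convex, monotone and law-invariant. If $\Gamma$ contains the graph of a weight rule, then $g_\Gamma$ is a bound.*

*Proof.* For $\tau\ge0$, the set $\{g_\Gamma\le\tau\}$ is the intersection of the sets $\{X:Q(m,\beta;X)\le0\}$ over $(m,\beta)\in\Gamma$ with $|m|>\tau$. This gives the first statement.

Let $\Gamma$ contain the graph of $w$, and let $p(X)>0$. Split the failure event into disjoint events $A_k$ such that $X_i>0$ on $A_k$ for all $i\in S_k$. Take $m_k=P(A_k)$, and $Z_k=I_{A_k}/m_k$ when $m_k>0$. This choice shows that $Q(m,w(m);X)>0$. Hence $g_\Gamma(X)\ge|m|=p(X)$. □

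The scaled maximum of [5, 17] corresponds to weights proportional to the probabilities $m_k$.

**Proposition 2.2.** *Let $\alpha^k\in\mathbb R^d_+$ have support $S_k$, and let $w^k(m)=m_k\alpha^k/\sum_lm_l|\alpha^l|$. Then*

$$g_w(X)=\bar p_0\big(\max_k\alpha^k\cdot X\big).$$

*Proof.* The substitution $W_k=m_kZ_k$ gives

$$g_w(X)=\sup\Big\{E\sum_kW_k:\ W_k\ge0,\ \sum_kW_k\le1,\ \sum_kE[W_k\,\alpha^k\cdot X]>0\Big\}.$$

For fixed $W=\sum_kW_k$, the largest value of the last sum is $E[W\max_k\alpha^k\cdot X]$. Now apply (3). □

For the series system, we identify $\Delta$ with the unit simplex in $\mathbb R^d$ and write $\mathbf 1_J$ for the indicator vector of a set $J$.

**Definition 4.** *For the series system, the balanced bPOE is*

$$b(X)=\sup\big\{t|J|:\ \emptyset\ne J\subseteq\{1,\dots,d\},\ 0<t\le1/|J|,\ Q(t\mathbf 1_J,\mathbf 1_J/|J|;X)>0\big\}.$$

Thus $b$ uses only tails of equal probability and equal weight. It has the form $g_\Gamma$, and section 3.3 finds the multiple of $b$ that majorizes $p$. Its level sets are described by scalar superquantiles.

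**Proposition 2.3.** *For the series system and $\tau\in(0,1)$, the inequality $b(X)\le\tau$ holds if and only if, for every nonempty $J$, there is $c\in\mathbb R^J$ such that*

$$\sum_{i\in J}c_i=0,\qquad\bar q_{1-\tau}\big(\max_{i\in J}(X_i-c_i)\big)\le0.$$

*Proof.* Let $m^J=\tau\mathbf 1_J/|J|$. The function $Q$ is non-increasing in $m$, and it is lower semicontinuous in $m$ by proposition A.1. Therefore, $b(X)\le\tau$ if and only if $Q(m^J,\mathbf 1_J/|J|;X)\le0$ for all $J$.

Fix $J$. On the simplex $\{m\in\mathbb R_+^J:|m|=\tau\}$, the function

$$\phi(m)=\sup\Big\{\sum_{i\in J}E[W_iX_i]:\ W_i\ge0,\ \sum_{i\in J}W_i\le1,\ EW_i=m_i\Big\}$$

is finite and concave, and $\phi(m^J)=\tau Q(m^J,\mathbf 1_J/|J|;X)$. By (2),

$$\tau\,\bar q_{1-\tau}\big(\max_{i\in J}(X_i-c_i)\big)=\sup_m\{\phi(m)-c\cdot m\}.$$

If $\sum_ic_i=0$, the right side is at least $\phi(m^J)$, with equality when $c$ is a supergradient of $\phi$ at $m^J$. A supergradient with zero sum exists, because $m^J$ is in the relative interior of the simplex. □

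## 3. Mathematical Properties of Multidimensional bPOE

This section shows that the construction of section 2 gives all minimal bounds. Sections 3.1 and 3.2 consider an arbitrary system (1). Section 3.3 considers the series system.

### 3.1. Minimal Quasi-Convex Upper Bounds

With a bound $g$ we associate the set of joint superquantile inequalities that it enforces:

$$\Gamma_g=\{(m,\beta)\in M\times\Delta:\ Q(m,\beta;X)\le0\text{ for all }X\text{ with }g(X)<|m|\}.$$

The definitions give

$$g_{\Gamma_g}\le g,\qquad h\le g\Rightarrow\Gamma_h\subseteq\Gamma_g,\qquad\Gamma\subseteq\Gamma'\Rightarrow g_\Gamma\le g_{\Gamma'}.\tag{5}$$

**Proposition 3.1.** *For every bound $g$ and every $m\in M\setminus\{0\}$, the set $\Gamma_g(m)\cap\Delta(m)$ is nonempty. In particular, $g\ge g_w$ for some weight rule $w$.*

*Proof.* The set $\mathcal K=\{X:g(X)<|m|\}$ is convex and law-invariant, and we may assume that it is nonempty. Fix disjoint events $B_k$ with $P(B_k)=m_k$. Let $D$ be the image of $\mathcal K$ under the linear map

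$$X\mapsto\big(E[X_i|B_k]:\ m_k>0,\ i\in S_k\big).$$

Suppose that the image of some $X\in\mathcal K$ has only positive entries. Proposition B.1 with $W_k=I_{B_k}$ gives copies of $X$ whose averages $\bar X^N$ converge almost surely to $E[X|B_k]$ on each $B_k$ of positive probability. Quasi-convexity, law invariance and Fatou's lemma imply

$$g(X)\ge\liminf_Ng(\bar X^N)\ge\liminf_Np(\bar X^N)\ge|m|,$$

which is a contradiction.

Hence the convex set $D$ does not meet the open positive orthant. A separating functional is nonzero, has nonnegative coefficients, and is nonpositive on $D$. After normalization, it is a weight $\beta\in\Delta(m)$ such that

$$\sum_{k:m_k>0}\beta^k\cdot E[X|B_k]\le0\quad\text{for all }X\in\mathcal K.$$

Take any $X\in\mathcal K$ and $Z\in\mathcal Z(m)$. Proposition B.1 with $W_k=m_kZ_k$ gives a copy $X^1\in\mathcal K$ with $E[X^1|B_k]=E[Z_kX]$ whenever $m_k>0$. Applying the last inequality to $X^1$ and taking the supremum over $Z$ gives $Q(m,\beta;X)\le0$. □

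Not every $g_w$ is minimal, since the inequality chosen at one $m$ may already imply a suitable inequality at another. The next definition records these implications, and proposition 3.2 shows that it records all of them.

**Definition 5.** *For two points of $M\times\Delta$, write $(a,\gamma)\preceq(m,\beta)$ if $|a|\le|m|$ and there is a nonnegative $n\times n$ matrix $T$, with row sums at most $1$, such that*

$$\gamma^l=\sum_kT_{kl}\beta^k,\qquad a_l\ge\sum_kT_{kl}m_k,\qquad l=1,\dots,n.$$

*A set $\Gamma\subseteq M\times\Delta$ is saturated if*

1. *$\Gamma$ is closed and every $\Gamma(m)$ is convex;*
2. *$\Gamma(0)=\Delta$, and $\Gamma(m)\cap\Delta(m)\ne\emptyset$ for $m\ne0$;*
3. *$(m,\beta)\in\Gamma$ and $(a,\gamma)\preceq(m,\beta)$ imply $(a,\gamma)\in\Gamma$.*

Both $\beta$ and $\gamma$ have total weight $1$. Therefore, row $k$ of $T$ sums to $1$ whenever $\beta^k\ne0$. Note that the definition involves no random variables.

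**Proposition 3.2.** *If $g$ is a bound, then $\Gamma_g$ is saturated. If $\Gamma$ is saturated, then $g_\Gamma$ is a bound and $\Gamma_{g_\Gamma}=\Gamma$.*

*Proof.* The complement of $\Gamma_g$ is the union over $X$ of the sets

$$\{(m,\beta):|m|>g(X),\ Q(m,\beta;X)>0\},$$

which are open by proposition A.1. The sections $\Gamma_g(m)$ are convex because $Q$ is convex in $\beta$. Property 2 follows from $g\ge0$ and proposition 3.1. Property 3 follows from proposition A.2.

Now let $\Gamma$ be saturated. Then $g_\Gamma$ is a bound by proposition 2.1, and $\Gamma\subseteq\Gamma_{g_\Gamma}$ by definition. Take $(a,\gamma)\notin\Gamma$, so that $a\ne0$. It remains to construct $X$ with

$$Q(a,\gamma;X)>0,\qquad g_\Gamma(X)<|a|.\tag{6}$$

Write $\langle\beta,y\rangle=\sum_l\beta^l\cdot y^l$. The set $\Gamma(a)$ is nonempty, compact and convex. Hence there are vectors $y^l\in\mathbb R^d$, vanishing outside $S_l$, such that

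$$\langle\gamma,y\rangle>0>\langle\beta,y\rangle\quad\text{for all }\beta\in\Gamma(a).\tag{7}$$

The separating level was moved to zero by subtracting it from every $y_i^l$ with $i\in S_l$.

For integers $j\ge2$, let $\theta_j=1-j^{-2}$ and $a^j_l=\theta_ja_l+(1-\theta_j)/n$. Choose disjoint events $B^j_1,\dots,B^j_n$ with $P(B^j_l)=a^j_l$. Let $X^j_i=y^l_i$ on $B^j_l$ when $i\in S_l$, and let $X^j_i=-j$ everywhere else. For large $j$, inequality (A.1) with $\theta=\theta_j$ and $Z_l=I_{B^j_l}/a^j_l$ gives

$$Q(a,\gamma;X^j)\ge\theta_j\langle\gamma,y\rangle-1/j>0.$$

Suppose that $g_\Gamma(X^j)\ge|a|$ for infinitely many $j$. For these $j$, there are $(m^j,\beta^j)\in\Gamma$ and $Z^j\in\mathcal Z(m^j)$ with $|m^j|\ge|a|-1/j$ and $\sum_kE[Z^j_k\,\beta^{j,k}\cdot X^j]>0$. Put

$$T^j_{kl}=E[Z^j_kI_{B^j_l}],\qquad\eta^{j,l}=\sum_kT^j_{kl}\beta^{j,k}.$$

The row sums of $T^j$ are at most $1$, so $\sum_l|\eta^{j,l}|\le1$. Also, $\sum_kT^j_{kl}m^j_k\le a^j_l$. By the definition of $X^j$,

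$$0<\sum_kE[Z^j_k\,\beta^{j,k}\cdot X^j]=\langle\eta^j,y\rangle-j\Big(1-\sum_l\sum_{i\in S_l}\eta^{j,l}_i\Big).$$

The first term on the right is bounded, and the expression in parentheses is nonnegative. Therefore, the first term is positive and the expression in parentheses tends to zero.

Pass to a subsequence along which $(m^j,\beta^j,T^j,\eta^j)\to(m,\beta,T,\eta)$. Then $\eta\in\Delta$, $\langle\eta,y\rangle\ge0$, $(m,\beta)\in\Gamma$ and $|m|\ge|a|$. The matrix $T$ shows that $(a,\eta)\preceq(m,\beta)$. Thus $\eta\in\Gamma(a)$, contradicting (7). So $X^j$ satisfies (6) for all large $j$. □

The first main result follows.

**Proposition 3.3.** *For every system (1) on a non-atomic probability space:*

1. *The map $\Gamma\mapsto g_\Gamma$ is a bijection from the inclusion-minimal saturated sets onto the minimal bounds. Its inverse is $g\mapsto\Gamma_g$.*
2. *Every bound lies above a minimal bound.*
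3. *A minimal bound $g$ equals $g_w$ for every weight rule $w$ with graph in $\Gamma_g$. In particular, it is closed and monotone.*

*Proof.* We use (5) and proposition 3.2.

1. Let $g$ be minimal. Since $g_{\Gamma_g}\le g$ is a bound, it equals $g$. If $\Gamma\subseteq\Gamma_g$ is saturated, then $g_\Gamma\le g$, so $g_\Gamma=g$ and $\Gamma=\Gamma_{g_\Gamma}=\Gamma_g$. Conversely, let $\Gamma$ be inclusion-minimal, and let $h\le g_\Gamma$ be a bound. Then $\Gamma_h\subseteq\Gamma$ is saturated, so $\Gamma_h=\Gamma$ and $h\ge g_{\Gamma_h}=g_\Gamma$. The identity $\Gamma_{g_\Gamma}=\Gamma$ gives injectivity.

2. The intersection of a chain of saturated sets is saturated, with property 2 following from compactness. By Zorn's lemma, $\Gamma_g$ contains an inclusion-minimal saturated set $\Gamma$, and $g_\Gamma\le g$.

3. Such a rule exists by proposition 3.1. For any such rule, $g_w$ is a bound and $g_w\le g$. □

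### 3.2. Regular Weight Rules

This section gives an explicit family of minimal bounds and shows that it approximates all the others.

**Definition 6.** *A weight rule $w$ is regular if it is continuous on $M\setminus\{0\}$ and $w^k_i(m)>0$ whenever $m_k>0$ and $i\in S_k$.*

**Proposition 3.4.** *If $w$ is regular, then $g_w$ is a minimal bound. Different regular rules give different bounds.*

*Proof.* Let $\Gamma$ be the union of the graph of $w$ and $\{0\}\times\Delta$. Then $g_\Gamma=g_w$, and $\Gamma$ has properties 1 and 2 of definition 5.

Property 3 is trivial for $m=0$. Let $m\ne0$ and $(a,\gamma)\preceq(m,w(m))$. If $m_k>0$ and $T_{kl}>0$, then the support $S_k$ of $w^k(m)$ is contained in $S_l$, so $l=k$. Thus $T_{kk}=1$ whenever $m_k>0$. This gives $\gamma=w(m)$ and $a\ge m$, and then $|a|\le|m|$ gives $a=m$.

So $\Gamma$ is saturated. It is inclusion-minimal because its sections over $m\ne0$ are singletons. Both statements now follow from proposition 3.3. □

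**Corollary 3.5.** *All bounds of proposition 2.2 are minimal. The minimal bound is unique if and only if $p(X)=P(X_i>0)$ for one fixed index $i$, and it is then $\bar p_0(X_i)$. Every other system (1) has uncountably many minimal bounds.*

*Proof.* The rules of proposition 2.2 are regular. If $n=1$ and $S_1=\{i\}$, there is only one weight rule, and proposition 3.1 applies. Otherwise $\Delta$ has positive dimension. Each $\alpha$ in its relative interior gives a regular rule with $w(1/n,\dots,1/n)=\alpha$. □

The convergence in the next proposition is analogous to convergence of distribution functions.

**Proposition 3.6.** *For every minimal bound $g$, there are regular rules $w^j$ with the following property. For every bounded $X$,*

$$g_{w^j}(X-x\mathbf 1)\to g(X-x\mathbf 1)$$

*at each continuity point $x$ of the monotone function $x\mapsto g(X-x\mathbf 1)$.*

*Proof.* Let $\Gamma=\Gamma_g$. Take a rule $v$ with graph in $\Gamma$ and any regular rule $w^0$. For $m\ne0$, consider $j$ independent trials in which outcome $k$ has probability $m_k$ and an additional outcome has probability $1-|m|$. Let $N=(N_1,\dots,N_n)$ count the first $n$ outcomes. Define the Bernstein-type approximation

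$$w^j(m)=(1-1/j)\,E[v(N/j)\mid N\ne0]+w^0(m)/j.$$

The conditional expectation is continuous in $m\ne0$ and belongs to $\Delta(m)$. Hence $w^j$ is regular.

Suppose that $m^j\to m\ne0$ along a subsequence. For the trials with parameters $m^j$, Chebyshev's inequality gives $N/j\to m$ in probability. Compactness of $\Gamma$ gives $\operatorname{dist}(v(m'),\Gamma(m))\to0$ as $m'\to m$. Since the distance to $\Gamma(m)$ is convex and bounded on $\Delta$, along that subsequence

$$\operatorname{dist}(w^j(m^j),\Gamma(m))\to0.\tag{8}$$

It suffices to prove, for bounded $X$ and $\varepsilon>0$, that

$$g(X)\le\liminf_jg_{w^j}(X),\qquad\limsup_jg_{w^j}(X)\le g(X+\varepsilon\mathbf 1).$$

For the first inequality, take a subsequence attaining the lower limit. For each $m\ne0$, choose a cluster point $u(m)$ of $w^j(m)$ along it. By (8), $u$ is a rule with graph in $\Gamma$, so $g=g_u$. If $Q(m,u(m);X)>0$, then proposition A.1 gives $g_{w^j}(X)\ge|m|$ for infinitely many $j$ in the subsequence. The first inequality follows.

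For the second inequality, suppose that the upper limit is $c>0$. Along a subsequence, there are $m^j$ with $|m^j|\to c$ and $Q(m^j,w^j(m^j);X)>0$. By (8), we may assume that $(m^j,w^j(m^j))\to(m,\beta)\in\Gamma$. Proposition A.1 gives $Q(m,\beta;X)\ge0$. Therefore, $Q(m,\beta;X+\varepsilon\mathbf 1)>0$ and $g(X+\varepsilon\mathbf 1)\ge c$. □

### 3.3. Tightness of Bounds for Series Systems

From here through section 4, the system is the series system. For $d\ge2$, no bound lies below all the others. This section finds the smallest factor up to which one bound can do so.

**Proposition 3.7.** *For the series system, the Bonferroni bound*

$$f_B(X)=\min\{1,d\max_i\bar p_0(X_i)\}$$

*satisfies $f_B\le d\,g$ for every bound $g$. If a quasi-convex function $f\ge p$ satisfies $f\le c\,g$ for every bound $g$, then $c\ge d$.*

*Proof.* The function $f_B$ is a bound because $p(X)\le\sum_iP(X_i>0)$. Proposition 3.1 with $m=t\mathbf 1_{\{i\}}$ shows that $g(X)<t$ implies $\bar q_{1-t}(X_i)\le0$. Hence $g(X)\ge\bar p_0(X_i)$, and the first statement follows.

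Take disjoint events $A_1,\dots,A_d$ of probability $1/d$. Let $Y^i$ have coordinate $i$ equal to $\xi_{A_i,L}$ and all other coordinates zero. Define $g_i(X)=\bar p_0(X_i)$ if $X_j\le0$ almost surely for all $j\ne i$, and $g_i(X)=1$ otherwise. This is a bound, and $g_i(Y^i)\le(1+1/L)/d$ by (4). The average $Y$ of the vectors $Y^i$ has $p(Y)=1$. Therefore,

$$1\le f(Y)\le\max_if(Y^i)\le c(1+1/L)/d.$$

Let $L\to\infty$. □

The bounds $g_i$ in this proof favor one component, although $p$ treats all components alike. Call a bound *symmetric* if it is invariant under permutations of $X_1,\dots,X_d$. Both $f_B$ and $\bar p_0(\max_iX_i)$ are symmetric. The second main result shows that the factor against symmetric bounds is logarithmic in $d$, and gives its exact value.

**Proposition 3.8.** *For the series system on a non-atomic probability space:*

1. *Every symmetric bound $g$ satisfies $b\le g$.*
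2. *The inequality $p\le H_d\,b$ holds. Consequently, $f_H=\min\{1,H_d\,b\}$ is a closed symmetric bound, and $f_H\le H_d\,g$ for every symmetric bound $g$.*
3. *If a quasi-convex function $f\ge p$ satisfies $f\le c\,g$ for every symmetric bound $g$, then $c\ge H_d$.*

*Proof.* 1. Let $m=t\mathbf 1_J$. The set $\Gamma_g(m)\cap\Delta(m)$ is nonempty and convex. By symmetry of $g$, it is invariant under permutations of $J$. Averaging over these permutations shows that it contains $\mathbf 1_J/|J|$. Hence $b\le g_{\Gamma_g}\le g$.

2\. Split the failure event into disjoint events $A_i\subseteq\{X_i>0\}$. Relabel the components so that their probabilities satisfy $m_1\ge\dots\ge m_d$. If $m_r>0$, take $J=\{1,\dots,r\}$, $t=m_r$, and $Z_i=I_{A_i}/m_i$ for $i\in J$. Then $t\sum_{i\in J}Z_i\le1$ and $E[Z_iX_i]>0$ for $i\in J$. Thus $b(X)\ge rm_r$, and

$$p(X)=\sum_{r=1}^dm_r\le\sum_{r=1}^d\frac{b(X)}r=H_d\,b(X).$$

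The remaining statements follow from proposition 2.1 and item 1.

3\. Fix $0<\tau\le1/H_d$ and $L>0$. Choose disjoint events $A_1,\dots,A_d$ with $P(A_r)=\tau/r$, and define $Y^1,\dots,Y^d$ by

$$Y^r_i=\begin{cases}0,&i<r,\\ \xi_{A_r,L},&i=r,\\-1,&i>r.\end{cases}$$

For each $r$, define a rule $w_r$ as follows. If $m$ has more than $r$ positive entries, let $w_r(m)$ be uniform on the support of $m$. Otherwise, let it be uniform on the indices of the largest entries of $m$. The rule commutes with permutations, so $g_{w_r}$ is a symmetric bound. We claim that

$$g_{w_r}(Y^r)\le\tau(1+1/L).\tag{9}$$

Let $|m|>\tau(1+1/L)$ and $Z\in\mathcal Z(m)$. If $m$ has more than $r$ positive entries, its support contains an index $i>r$, for which $E[Z_iY^r_i]=-1$. Index $r$ contributes at most $1$, and all other indices contribute at most $0$. So the sum of $E[Z_iY_i^r]$ over the support is nonpositive.

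If $m$ has at most $r$ positive entries, each largest entry satisfies $m_i>(1+1/L)\tau/r$. For $i\ne r$, we have $Y^r_i\le0$. If $m_r$ is a largest entry, then $Z_r\le1/m_r$ gives

$$E[Z_rY^r_r]\le(1+L)\frac{\tau}{rm_r}-L<0.$$

In both cases $Q(m,w_r(m);Y^r)\le0$, which proves (9).

Let $Y=\sum_r\lambda_rY^r$ be the convex combination with $\lambda_r$ proportional to $2^r$. On $A_i$, we have $Y_i=\lambda_i-\sum_{r<i}\lambda_r>0$. Hence

$$p(Y)\ge\tau H_d.\tag{10}$$

Quasi-convexity gives $\tau H_d\le f(Y)\le\max_rf(Y^r)\le c\,\tau(1+1/L)$. Let $L\to\infty$. □

## 4. Optimization Problems with Multidimensional bPOE

Proposition 2.3 describes a level set of $b$ by $2^d-1$ superquantile constraints. Section 4.1 replaces the subset $J$ by a fractional subset and proves that this costs only a constant factor. Section 4.2 gives the resulting formulation of polynomial size and applies it to joint chance constraints.

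### 4.1. Relaxation of Balanced bPOE

**Definition 7.** *For $r\in\{1,\dots,d\}$ and $t>0$, let $\mathcal V(r,t)$ consist of the pairs $(z,V)$, where $z\in[0,1]^d$ and $V_1,\dots,V_d$ are random variables with values in $[0,1]$, such that*

$$\sum_iz_i=r,\qquad EV_i=t\ \text{ for all }i,\qquad\sum_iz_iV_i\le1.$$

*The relaxed balanced bPOE is*

$$\tilde b(X)=\sup\Big\{rt:\ \sum_iz_iE[V_iX_i]>0\text{ for some }(z,V)\in\mathcal V(r,t)\Big\}.$$

The level sets of $\tilde b$ are intersections of closed half-spaces. The function is symmetric, and it is law-invariant because $V$ can be replaced by $E[V|X]$.

The sum in definition 7 has terms of both signs, so a rounding that keeps only part of each term need not keep the sum positive. The proof below first passes to upper halves, both of each tail and of the index set. This creates enough slack for the rounding.

**Proposition 4.1.** *For the series system, $b\le\tilde b\le52\,b$ on $\mathcal L$. Hence $\min\{1,H_d\tilde b\}$ is a bound that is at most $52H_d$ times every symmetric bound.*

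*Proof.* For $b\le\tilde b$, take $z=\mathbf 1_J$, $V_i=tZ_i$ for $i\in J$, and $V_i=t$ otherwise. For the other inequality, let $(z,V)\in\mathcal V(r,t)$, put $y_i=E[V_iX_i]/t$, and suppose that $\sum_iz_iy_i>0$. We show that $b(X)\ge rt/52$.

*Step 1: upper halves.* Let $\nu_i$ be a median of $X_i$ under the probability measure $V_i\,dP/t$. Choose $0\le V_i'\le V_i$ with $EV_i'=t/2$, equal to $V_i$ on $\{X_i>\nu_i\}$ and to $0$ on $\{X_i<\nu_i\}$. Then $V_i'(X_i-\nu_i)=V_i[X_i-\nu_i]^+$, so

$$V'_i(X_i-\nu_i)\ge0,\qquad\nu_i+t^{-1}E[V_i'(X_i-\nu_i)]\ge y_i.\tag{11}$$

In the same way, let $\nu$ be a median of the numbers $y_i$ under the weights $z_i/r$. Choose $0\le z'\le z$ with $\sum_iz'_i=r/2$, where $z_i'=z_i$ if $y_i>\nu$ and $z_i'=0$ if $y_i<\nu$. The probability vector $\pi=2z'/r$ satisfies

$$\pi_i(y_i-\nu)\ge0,\qquad\nu+\frac12\sum_i\pi_i(y_i-\nu)\ge\frac1r\sum_iz_iy_i>0.\tag{12}$$

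Let $C(i,j)=I_{\{i=j\}}+(4/t)E[V_i'V_j']$, a symmetric function of $i$ and $j$. The constraints of definition 7 give

$$\pi_j\le\frac2r,\qquad\sum_j\pi_jV_j'\le\frac2r,\qquad\sum_j\pi_jC(i,j)\le\frac6r.\tag{13}$$

*Step 2: sequential selection.* Let $s=\lceil r/13\rceil$, so that $s-1<r/13$. We draw indices $i_1,\dots,i_s$ on an auxiliary probability space, with expectation denoted by $\mathbf E$. Before draw $a$, define the random variable on $\Omega$

$$\rho_a=\prod_{c<a}(1-V'_{i_c}).$$

Note that $0\le1-\rho_a\le\sum_{c<a}V'_{i_c}$. Let $F_a(i)=1$ if $i$ has not yet been drawn and $E[V_i'\rho_a]\ge t/4$. Let $F_a(i)=0$ otherwise. If $E[V_i'\rho_a]<t/4$, then $\sum_{c<a}E[V_i'V'_{i_c}]>t/4$. Hence

$$1-F_a(i)\le\sum_{c<a}C(i,i_c).\tag{14}$$

By (13) and (14), for every history of draws,

$$1\ge\sigma_a:=\sum_i\pi_iF_a(i)\ge1-\frac{6(a-1)}r\ge\frac7{13}.$$

Draw $i_a=i$ with conditional probability $\pi_iF_a(i)/\sigma_a$, which is at most $(13/7)\pi_i$. Put $U_a=V'_{i_a}\rho_a$. For every outcome, the drawn indices are distinct and

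$$\sum_{a=1}^sU_a=1-\rho_{s+1}\le1,\qquad\frac t4\le EU_a\le\frac t2.\tag{15}$$

*Step 3: selection frequencies.* Let $\kappa_i=s^{-1}\sum_a\mathbf E[F_a(i)/\sigma_a]$, so that $\sum_i\pi_i\kappa_i=1$. From $\sigma_a\le1$, (13) and (14),

$$\kappa_i\ge1-\frac{s-1}2\cdot\frac{13}7\cdot\frac6r\ge\frac47.\tag{16}$$

Almost surely on $\Omega$, (13) also gives $\mathbf E[1-\rho_a]\le(a-1)(13/7)(2/r)$. Therefore,

$$\frac1s\sum_a\mathbf E\Big[\frac{F_a(i)\rho_a}{\sigma_a}\Big]\ge\kappa_i-\Big(\frac{13}7\Big)^2\frac{s-1}r\ge\kappa_i-\frac{13}{49}\ge\frac{\kappa_i}2.\tag{17}$$

*Step 4: a positive outcome.* Let $v_a=E[U_aX_{i_a}]/EU_a$. By (11) and (15),

$$v_a\ge\nu_{i_a}+\frac2tE\big[\rho_aV'_{i_a}(X_{i_a}-\nu_{i_a})\big].$$

Average over the draws, and use (17), (11), (16) and (12) in this order:

$$\begin{aligned}\frac1s\,\mathbf E\sum_av_a&\ge\sum_i\pi_i\kappa_i\Big(\nu_i+\frac1tE[V_i'(X_i-\nu_i)]\Big)\ge\sum_i\pi_i\kappa_iy_i\\&=\nu+\sum_i\pi_i\kappa_i(y_i-\nu)\ge\nu+\frac12\sum_i\pi_i(y_i-\nu)>0.\end{aligned}$$

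Fix an outcome with $\sum_av_a>0$. Take $J=\{i_1,\dots,i_s\}$ and $Z_{i_a}=U_a/EU_a$. By (15), $(t/4)\sum_{i\in J}Z_i\le1$, and in particular $st/4\le1$. Thus $Q((t/4)\mathbf 1_J,\mathbf 1_J/s;X)>0$, and $b(X)\ge st/4\ge rt/52$.

The last statement of the proposition follows from proposition 3.8. □

### 4.2. Convex Approximations of Joint Chance Constraints

This section first treats losses with finitely many scenarios. The scenarios are viewed as a finite partition of the non-atomic space.

**Proposition 4.2.** *Let $X$ take the value $(x_{1j},\dots,x_{dj})$ in scenario $j$, which has probability $p_j>0$, for $j=1,\dots,N$. For $\tau\in(0,1)$, the inequality $\tilde b(X)\le\tau$ holds if and only if there are real $\zeta_r,c_{ri}$ and nonnegative $\Lambda_{rj},u_{ri},e_{rij}$ such that*

$$\begin{aligned}&\frac1\tau\sum_jp_j\Lambda_{rj}+\zeta_r+\frac1r\sum_iu_{ri}\le0,\\&u_{ri}\ge c_{ri}+\frac r\tau\sum_jp_je_{rij}-\zeta_r,\\&e_{rij}\ge x_{ij}-\Lambda_{rj}-c_{ri},\end{aligned}\tag{18}$$

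*for all $r,i\in\{1,\dots,d\}$ and $j\in\{1,\dots,N\}$.*

*Proof.* We first show that $\tilde b(X)>\tau$ if and only if, for some $r$, the sum $\sum_iz_iE[V_iX_i]$ is positive at a point of $\mathcal V(r,\tau/r)$. A point with a positive sum and $rt>\tau$ can be moved to $\mathcal V(r,\tau/r)$ by scaling $V$ down. Conversely, at a point of $\mathcal V(r,\tau/r)$ with a positive sum, replace each $V_i$ by $(1-\epsilon)V_i+\epsilon/r$. This gives a point of $\mathcal V(r,t)$ with $rt>\tau$, and the sum remains positive for small $\epsilon>0$.

Fix $r$ and $t=\tau/r$. By conditioning, we may assume that $V$ is constant on each scenario. With $U_i=z_iV_i$, the largest sum is the value of the feasible and bounded linear program

$$\begin{aligned}\max_{z,U}\quad&\sum_iE[U_iX_i]\\ \text{s.t.}\quad&0\le U_i\le z_i\le1,\quad\sum_iz_i=r,\quad EU_i=tz_i,\quad\sum_iU_i\le1.\end{aligned}$$

Dualize the last constraint with a scenario-dependent multiplier $\Lambda\ge0$. By linear programming duality and (2), the value equals

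$$\min_{\Lambda\ge0}\Big\{E\Lambda+t\max_{z\in[0,1]^d,\ |z|=r}\sum_iz_i\,\bar q_{1-t}(X_i-\Lambda)\Big\}.$$

The inner maximum is the sum of the $r$ largest superquantiles, which equals

$$\min_\zeta\Big\{r\zeta+\sum_i[\bar q_{1-t}(X_i-\Lambda)-\zeta]^+\Big\}.$$

Divide by $\tau=rt$ and use the minimization formula in (2). The value is nonpositive exactly when the constraints of (18) with index $r$ are feasible. □

System (18) has $O(d^2N)$ variables and constraints. If the losses $x_{ij}$ are convex functions of a decision vector, the system is jointly convex in the decision and the auxiliary variables. If they are affine, the system is linear.

To state the guarantees for chance constraints, call $\mathcal K\subseteq\mathcal L$ a *symmetric $\delta$-approximation* if it is convex, law-invariant, invariant under permutations of the components, and $p\le\delta$ on $\mathcal K$.

**Corollary 4.3.** *Consider the series system and $\varepsilon\in(0,1)$.*

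1. *On the convex set $\{b\le\varepsilon/H_d\}$ we have $p\le\varepsilon$. This set contains every symmetric $\varepsilon/H_d$-approximation.*
2. *On the convex set $\{\tilde b\le\varepsilon/H_d\}$ we have $p\le\varepsilon$. This set contains every symmetric $\varepsilon/(52H_d)$-approximation.*
3. *If $\delta>\varepsilon/H_d$, no convex set on which $p\le\varepsilon$ contains every symmetric $\delta$-approximation.*

*Proof.* If $\mathcal K$ is a symmetric $\delta$-approximation with $\delta\le1$, the function equal to $\delta$ on $\mathcal K$ and to $1$ elsewhere is a symmetric bound. Hence $b\le\delta$ on $\mathcal K$. Items 1 and 2 follow from propositions 3.8 and 4.1.

For item 3, choose $\varepsilon/H_d<\tau<\min\{\delta,1/H_d\}$, and then $L$ with $\tau(1+1/L)\le\delta$. By (9), each $Y^r$ belongs to the symmetric $\delta$-approximation $\{g_{w_r}\le\delta\}$. By (10), a convex combination of these vectors has failure probability above $\varepsilon$. □

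We finish with the classical approximations. Let nonempty groups $J_1,\dots,J_s$ cover $\{1,\dots,d\}$. Let $\varphi_l:\mathbb R^d\to\mathbb R$ be convex, with $\varphi_l(x)>0$ whenever $x_i>0$ for some $i\in J_l$. For $\varepsilon_l\in[0,1]$, the constraints

$$\bar q_{1-\varepsilon_l}(\varphi_l(X))\le0,\qquad l=1,\dots,s,\tag{19}$$

certify $p(X)\le\sum_l\varepsilon_l$. They include the Bonferroni approximation with any allocation of risk, the scaled maximum with any scaling, and all combinations of the two.

**Proposition 4.4.** *Let $\delta\in(0,1)$. If a fixed system (19) holds on every symmetric $\delta$-approximation, then $\sum_l\varepsilon_l\ge d\delta$.*

*Proof.* Suppose that $J_l$ contains two different indices $i$ and $j$. Let $X_i=\xi_{A,1}$ with $P(A)=\delta/(2d)$, and let all other components be zero. By (4), $X$ belongs to the symmetric $\delta$-approximation $\{f_B\le\delta\}$. Since $X_j=0$, continuity of $\varphi_l$ gives $\varphi_l(X)\ge0$. Also, $\varphi_l(X)>0$ on $A$. Thus $\bar q_{1-\varepsilon_l}(\varphi_l(X))\ge E\varphi_l(X)>0$, violating (19). So all groups are singletons.

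Let $J_l=\{i\}$. Take $X_i=\xi_{A,L}$ with $P(A)=\delta L/(L+1)$, and let all other components equal $-L$. This vector belongs to the symmetric $\delta$-approximation $\{X:\bar p_0(\max_jX_j)\le\delta\}$. Hence (19) gives

$$\varepsilon_l\ge P(\varphi_l(X)>0)\ge\delta L/(L+1).$$

Let $L\to\infty$. Since there are at least $d$ groups, the statement follows. □

Under the same acceptance requirement, and for $52H_d\delta<1$, system (18) with $\tau=52\delta$ certifies the risk level $52H_d\delta$. This is below $d\delta$ for all $d\ge400$. The larger formulation of proposition 2.3 certifies $H_d\delta$, which is below $d\delta$ for every $d\ge2$.

## 5. Conclusions

This paper extended the minimality theorem for bPOE from one loss to systems described by cut sets, on a non-atomic probability space. Every minimal law-invariant quasi-convex upper bound is a multidimensional bPOE, and the minimal bounds correspond exactly to the inclusion-minimal saturated sets. For series systems, one bound can be within the factor $H_d$ of all symmetric bounds, or within the factor $d$ of all bounds. Both factors are sharp. With finitely many scenarios, the logarithmic order is attained by a linear system of polynomial size.

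Two questions remain. The constant $52$ in proposition 4.1 was not optimized, and it is open whether a formulation of polynomial size attains $H_d$ itself. The sharp factor for other symmetric systems, such as those failing when at least $k$ of the $d$ losses exceed their thresholds, with $1<k<d$, is also not determined here.

## Appendix A. Properties of the Joint Superquantile

For $X\in\mathcal L$ and $\epsilon\in(0,1)$, define

$$\omega_X(\epsilon)=\sup\{E[V\max_i|X_i|]:0\le V\le1,\ EV=\epsilon\}.$$

Integrability of $X$ implies that $\omega_X(\epsilon)\to0$ as $\epsilon\to0$.

**Proposition A.1.** *Let $(m,\beta)\in M\times\Delta$ and $\theta\in(0,1)$. If densities $Z_k$ satisfy $\theta\sum_km_kZ_k\le1$, then*

$$Q(m,\beta;X)\ge\theta\sum_kE[Z_k\,\beta^k\cdot X]-\omega_X(1-\theta).\tag{A.1}$$

*The function $Q(\cdot,\cdot\,;X)$ is lower semicontinuous on $M\times\Delta$. It is continuous if $X$ is bounded.*

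*Proof.* Let

$$V=\frac{1-\theta}{1-\theta|m|}\Big(1-\theta\sum_km_kZ_k\Big).$$

Then $0\le V\le1-\theta\sum_km_kZ_k\le1$ and $EV=1-\theta$. Hence the densities $\theta Z_k+V$ form an element of $\mathcal Z(m)$, which gives (A.1).

Let $(m^j,\beta^j)\to(m,\beta)$ and $Z\in\mathcal Z(m)$. Since $Z$ is bounded, $\theta\sum_km^j_kZ_k\le1$ for large $j$. Apply (A.1) at $(m^j,\beta^j)$. Letting $j\to\infty$, then $\theta\to1$, and taking the supremum over $Z$ proves lower semicontinuity.

For large $j$, we also have $\theta m\le m^j$. Applying (A.1) at $(m,\beta)$ to all $Z\in\mathcal Z(m^j)$ gives

$$Q(m,\beta;X)\ge\theta Q(m^j,\beta;X)-\omega_X(1-\theta).$$

If $X$ is bounded, $Q$ is Lipschitz in $\beta$, uniformly in $m$. Upper semicontinuity follows by letting $j\to\infty$ and then $\theta\to1$. □

**Proposition A.2.** *If $(a,\gamma)\preceq(m,\beta)$, then $Q(a,\gamma;X)\le Q(m,\beta;X)$ for all $X\in\mathcal L$.*

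*Proof.* Let $Z'\in\mathcal Z(a)$ and $K=\{k:\beta^k\ne0\}$. For $k\in K$, row $k$ of $T$ sums to $1$, so $Z_k=\sum_lT_{kl}Z_l'$ is a density. Moreover,

$$R:=1-\sum_{k\in K}m_kZ_k\ge1-\sum_la_lZ'_l\ge0,\qquad ER\ge\sum_{k\notin K}m_k.$$

For $k\notin K$, take $Z_k=R/ER$ if $ER>0$, and $Z_k=1$ otherwise. Then $Z\in\mathcal Z(m)$, and

$$\sum_kE[Z_k\,\beta^k\cdot X]=\sum_lE[Z'_l\,\gamma^l\cdot X].$$

Taking the supremum over $Z'$ completes the proof. □

## Appendix B. Copies of a Random Vector

**Proposition B.1.** *Let $X\in\mathcal L$, and let random variables $W_1,\dots,W_n\ge0$ satisfy $\sum_kW_k\le1$. Let $B_k$ be disjoint events with $P(B_k)=EW_k$. Then there are $X^1,X^2,\dots$, each distributed as $X$, such that for every $k$ with $EW_k>0$,*

$$E[X^j|B_k]=\frac{E[W_kX]}{EW_k},\qquad\frac1N\sum_{j=1}^NX^j\to\frac{E[W_kX]}{EW_k}\quad\text{almost surely on }B_k.$$

*Proof.* Put $W_0=1-\sum_{k\ge1}W_k$, and let $B_0$ be the complement of $\bigcup_{k\ge1}B_k$. Each $B_k$ of positive probability, with the conditional measure, is a non-atomic probability space. It therefore carries a sequence of independent random vectors with the common law

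$$\mu_k(\cdot)=E[W_kI_{\{X\in\cdot\}}]/EW_k.$$

Define $X^j$ on $B_k$ as the $j$-th term of this sequence. The law of $X^j$ is $\sum_k(EW_k)\mu_k$, where the sum runs over $k\ge0$ with $EW_k>0$. This is the law of $X$. The conditional means are as stated, and the strong law of large numbers gives the convergence. □
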